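\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sin}{\mathcal{S}_{in}}
\newcommand{\Fin}{\mathcal{F}_{in}}
\newcommand{\Fopt}{\mathcal{F}_{opt}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\etag}{\mathbf{e}_{\rm tag}}
\newcommand{\price}{\operatorname{price}}

\begin{document}

\title{\bf Selecting Nearly the Fewest Features for $k$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Provable feature selection algorithms for $k$-means keep at least $k$ features, even on data for which a handful would do. We ask how close an efficient algorithm can come to the smallest number of features that a \emph{given} dataset needs. If $r$ rescaled features preserve the quality of a given clustering within a factor $\alpha$, our deterministic polynomial time algorithm finds $O(r\log k)$ features that preserve it within $20\alpha$. Under standard complexity assumptions, the logarithm is necessary and the constant cannot be lowered below $2$. Without supervision the problem is far harder: it is NP-hard to tell whether $k^{\epsilon}$ features give an optimal clustering or every choice of $k/8$ features can lose a factor $2^k$. The algorithm rests on a structural result that determines the quality of any feature selection, up to a constant factor, from a linear program on the pairs of centroids.
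\end{abstract}

\section{Introduction}

Feature selection for $k$-means replaces a high dimensional dataset by a few of its own coordinates, suitably rescaled, so that a good clustering of the reduced data is also good for the original data. Every feature that is kept has to be measured, stored, interpreted and perhaps disclosed. One therefore wants to keep as few as possible.

The worst case is well understood. Boutsidis and Magdon-Ismail~\cite{BM13} gave a deterministic \emph{supervised} algorithm: from any input clustering, it selects $O(k)$ features on which one recovers a clustering that is at most a constant factor worse. Cohen et al.~\cite{CEMMP15} later obtained a factor $1+\epsilon$ from $O(k/\epsilon^2)$ features, with no input clustering at all. Linear dependence on $k$ is unavoidable, because $k-1$ features are needed to tell apart the origin and $k-1$ coordinate vectors. It may seem that nothing is left to gain, and that supervision has no use.

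These bounds, however, say little about a particular dataset. The algorithms are designed to keep the rank of a $k$-dimensional singular subspace, so they never return fewer than $k$ features, although $O(\log k)$ features, or even one, may be enough. We ask whether one can efficiently find nearly the smallest adequate set of features for the data at hand. For this question supervision turns out to be decisive. Our results are as follows.

\begin{itemize}
\item {\bf Nearly the fewest features, with supervision (Theorem~\ref{thm:main}).}
If some $r$ features preserve an input clustering within a factor $\alpha$, we find $O(r\log k)$ features that preserve it within $20\alpha$, or about $(2+\epsilon)r\ln k$ features that preserve it within $O_\epsilon(\alpha)$. The algorithm is deterministic and runs in polynomial time. The number of features selected in~\cite{BM13,CEMMP15} can exceed the minimum by a factor of order $k$.

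\item {\bf Both losses are necessary (Theorem~\ref{thm:tight}).}
Under standard assumptions, no efficient algorithm achieves $(1-\epsilon)r\ln k$ features, even with an exponential loss in quality. Nor can one lose a factor less than $2$ in quality, even with $r\cdot2^{(\log k)^{1-\epsilon}}$ features.

\item {\bf Competing with every cost-preserving selection (Corollary~\ref{cor}).}
Without supervision, we obtain a constant factor guarantee from $O(\log k)$ times as many features as the smallest selection that preserves all clustering costs within a constant factor. Prior work bounds the size of that selection by $O(k)$, but does not benefit when it is smaller.

\item {\bf Hardness of the general unsupervised problem (Theorem~\ref{thm:unsup}).}
Unless $\mathrm{P}=\mathrm{NP}$, every efficient unsupervised algorithm with a guarantee of $2^k$ or better must select $\Omega(k)$ features on some datasets for which $k^\epsilon$ features give an optimal clustering.
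\end{itemize}

To compete with an unknown selection, one needs a condition that \emph{every} good selection satisfies. The spectral conditions of~\cite{BM13,CEMMP15} are sufficient but far from necessary. Lemmas~\ref{lem:suff} and~\ref{lem:nec} give a condition that is both, up to a constant factor. It consists of $\binom k2$ linear inequalities and one budget, and it can also be used to certify the output of any feature selection heuristic.

\subsection{Background}

The data are $m$ points in $\R^n$, the rows of a rational matrix $\mat A\in\R^{m\times n}$, and $2\le k\le m$ is the number of clusters. Throughout, a \emph{partition} $\cS$ divides the points into \emph{at most} $k$ nonempty clusters. Let $\F^f(\cS)$ be the sum of the squared deviations of feature $f$ from its cluster means. The $k$-means objective and its optimal value are
\[
\F(\cS)=\sum_{f=1}^n\F^f(\cS),\qquad \Fopt=\min_{\cS}\F(\cS).
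\]
A \emph{selection} is a vector $w\in\R^n_{\ge0}$. It keeps the features with $w_f>0$ and multiplies feature $f$ by $\sqrt{w_f}$; such rescaling is also used in~\cite{BM13,CEMMP15}. The objective on the reduced data is
\[
\F_w(\cS)=\sum_{f=1}^n w_f\,\F^f(\cS).
\]

In the supervised setting we are given a partition $\Sin$ with $k$ clusters, and we write $\Fin=\F(\Sin)$. We want every partition that looks about as good as $\Sin$ on the selected features to be about as good as $\Sin$ on all the features.

\begin{definition}[supervised guarantee]\label{def:faithful}
For $\alpha\ge1$, a selection $w$ is \emph{$\alpha$-faithful} to $\Sin$ if, for all $\gamma\ge1$ and all partitions $\cS$,
\[
\F_w(\cS)\le\gamma\,\F_w(\Sin)\quad\Longrightarrow\quad \F(\cS)\le\alpha\gamma\,\Fin .
\]
We denote by $r^*(\alpha)$ the least $r\ge1$ for which an $\alpha$-faithful selection with at most $r$ features exists.
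\end{definition}

In particular, a $\gamma$-approximation algorithm for $k$-means, run on the selected features, returns a partition of cost at most $\alpha\gamma\Fin$. Faithfulness is the property established in the proof of the supervised result of~\cite[Theorem 2 and Lemma 10]{BM13}, with $\alpha=1+4(1-\sqrt{k/r})^{-2}$ for $r>k$ features. The all-ones vector is $1$-faithful, so $r^*(\alpha)\le n$.

\begin{definition}[unsupervised guarantee]\label{def:safe}
A selection $w$ is \emph{$\alpha$-safe} if, for all $\gamma\ge1$ and all partitions $\cS$,
\[
\F_w(\cS)\le\gamma\,\min_{\cS'}\F_w(\cS')\quad\Longrightarrow\quad \F(\cS)\le\alpha\gamma\,\Fopt .
\]
\end{definition}

\section{Statement of our main results}

\subsection{Supervised Feature Selection}

Our main result compares the number of selected features with the best possible number for the same data and the same input clustering.

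\begin{theorem}\label{thm:main}
There are deterministic polynomial time algorithms which, given $\mat A$, $\Sin$ and $\alpha\ge1$, return
\begin{enumerate}
\item[(a)] a $20\alpha$-faithful selection with $O(r^*(\alpha)\log k)$ features;
\item[(b)] for any fixed $0<\epsilon\le1$, an $O(\alpha\,\epsilon^{-2}\log(2/\epsilon))$-faithful selection with at most $\lceil(2+\epsilon)\,r^*(\alpha)\ln k\rceil$ features.
\end{enumerate}
\end{theorem}

Nothing is assumed about the data or about $\Sin$, and the overhead does not depend on $m$ or $n$. If part (a) returns more than $4k$ features, one can use the $17$-faithful selection of $4k$ features from~\cite{BM13} instead, so the worst-case bound is retained.

The theorem relaxes both the number of features and the quality. Neither relaxation can be removed, even by relaxing the other much further.

\begin{theorem}\label{thm:tight}
Fix $0<\epsilon<1/2$.
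\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always returns a $2^k$-faithful selection with at most $(1-\epsilon)\,r^*(1)\ln k$ features.
\item[(b)] Unless $\mathrm{NP}$ has quasi-polynomial time algorithms, no polynomial time algorithm always returns a $(2-\epsilon)$-faithful selection with at most $2^{(\log k)^{1-\epsilon}}\,r^*(1+\epsilon)$ features.
\end{enumerate}
Both statements hold even if $k$ is required to exceed any given constant.
\end{theorem}

\subsection{Unsupervised Feature Selection}

Following~\cite{CEMMP15}, say that $w$ \emph{preserves costs within $D$} if, for some $c\ge0$,
\[
\F(\cS)\le\F_w(\cS)+c\le D\,\F(\cS)\qquad\text{for all partitions }\cS .
\]
Such a selection is faithful to every partition, so we can compete with it by supplying our own supervision.

\begin{corollary}\label{cor}
There is a deterministic polynomial time algorithm which, given $\mat A$, $k$ and $D\ge1$, returns an $O(D)$-safe selection. If some selection with $r\ge1$ features preserves costs within $D$, then the output has $O(r\log k)$ features.
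\end{corollary}

In contrast, one cannot compete with the smallest \emph{safe} selection.

\begin{theorem}\label{thm:unsup}
Fix $0<\epsilon<1$. Given $\mat A$, $k$, and even an optimal partition of $\mat A$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some selection with at most $k^\epsilon$ features is $1$-safe.
\item[(ii)] For every selection $w$ with at most $k/8$ features, some minimizer $\cS$ of $\F_w$ has $\F(\cS)>2^k\Fopt$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:unsup} explain what supervision provides: it names the partition that the selected features should make cheap. The quantity $\F_w(\Sin)$ in Definition~\ref{def:faithful} is linear in $w$, whereas its counterpart in Definition~\ref{def:safe} is a minimum of exponentially many linear functions. Our hard instances have many optimal partitions. In case (i), supplying the right one lets Theorem~\ref{thm:main} find a $20$-safe selection with $O(k^\epsilon\log k)$ features. The difficulty lies in finding that partition. Theorem~\ref{thm:unsup} also shows why $\Sin$ appears on both sides of Definition~\ref{def:faithful}: if it entered only through the number $\Fin$, the supervised problem would be just as hard.

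The saving over $k$ features can be exponential. Suppose that the centroids of $\Sin$ lie in $\{-1,1\}^n$ and that any two differ in at least $n/4$ coordinates, with the points spread arbitrarily around them. Draw $t=O(\log k)$ features uniformly, giving each draw weight $2n/t$. By the Chernoff and Markov inequalities, with positive probability no distance between centroids shrinks and $\F_w(\Sin)\le4\Fin$. Lemma~\ref{lem:suff} then gives $r^*(25)=O(\log k)$.

Two constants remain undetermined. The best leading coefficient of $r^*\ln k$ lies between $1$ and $2$, and the best loss in quality with $O(r^*\log k)$ features lies between $2$ and $20$. Our algorithm solves many small linear programs, and we have not tried to make it fast.

\section{Preliminaries}

\subsection{Centroids and residuals}

Write $\|\mat p\|_w^2=\sum_fw_fp_f^2$. We use the standard identity
\begin{equation}\label{eq:pairs}
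\F_w(\cS)=\sum_{C\in\cS}\frac1{|C|}\sum_{\{\mat p,\mat q\}\subseteq C}\|\mat p-\mat q\|_w^2 ,
\end{equation}
and the fact that adding points to a cluster cannot lower its cost. In matrix form,
\[
\F_w(\cS)=\|(\mat I-\mat P_{\cS})\mat A\mat W\|_{\rm F}^2,
\]
where $\mat W=\operatorname{diag}(\sqrt{w_f})$ and $\mat P_{\cS}$ is the orthogonal projection that replaces each row by the mean of its cluster.

Let the clusters $S_1,\dots,S_k$ of $\Sin$ have sizes $s_i$ and centroids $\mu_i$, and put
\[
\Delta^f_{ij}=(\mu_{if}-\mu_{jf})^2,\qquad
\Delta_{ij}(w)=\sum_fw_f\Delta^f_{ij},\qquad
\Delta_{ij}=\sum_f\Delta^f_{ij}.
\]
As in~\cite[Section 9]{CEMMP15}, split $\mat A=\bar{\mat A}+\mat E$ with $\bar{\mat A}=\mat P_{\Sin}\mat A$. The rows of $\mat E$ sum to zero over each $S_i$, and $\|\mat E\mat W\|_{\rm F}^2=\F_w(\Sin)$. Let $\G_w$ and $\G$ be the objectives $\F_w$ and $\F$ evaluated on $\bar{\mat A}$ in place of $\mat A$. The triangle inequality gives
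\begin{equation}\label{eq:tri}
\left|\sqrt{\F_w(\cS)}-\sqrt{\G_w(\cS)}\right|\le\sqrt{\F_w(\Sin)} .
\end{equation}

\subsection{Hard covering problems}

We quote three known results. In the first two, the input is a family of $\nu$ sets whose union has $u$ elements.

\begin{lemma}[\cite{DS14}, Corollary 1.5 of the arXiv version]\label{lem:sc}
For every $\epsilon>0$, it is NP-hard to approximate the size of a smallest set cover within $(1-\epsilon)\ln u$.
\end{lemma}

\begin{lemma}[\cite{Fei98}, proof of Theorem 5.3]\label{lem:mc}
Given $t<\nu$, it is NP-hard to distinguish whether some $t$ sets cover all elements, or any $t$ sets leave at least $u/3$ elements uncovered.
\end{lemma}

A Label Cover instance is a bipartite multigraph on $U\cup V$, with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The \emph{value} is the largest fraction of edges satisfied by a labeling.

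\begin{lemma}[\cite{ALMSS98,Raz98}; see \cite{Fei98} for regularity]\label{lem:lc}
There is a constant $c>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $n_0$ can be turned in time $n_0^{O(\ell)}$ into a biregular Label Cover instance. Its value is $1$ if the formula is satisfiable, and at most $2^{-c\ell}$ otherwise.
\end{lemma}

We may assume that $|U|=|V|$. To arrange this, take $|V|$ copies of every vertex of $U$ and $|U|$ copies of every vertex of $V$, and repeat each edge between all copies of its ends. The value is unchanged, as one sees by choosing a random copy of each vertex. By duplicating labels, we may also assume that $|\Sigma_U|$ is a perfect square.

\section{A structural characterization of faithful selections}

A natural guess is that a faithful selection, suitably scaled, cannot shrink any distance between centroids. This is too strong, since confusing small or nearby clusters is harmless. We allow each cluster a slack, paid for in proportion to its size.

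\begin{definition}
A \emph{certificate} is a pair $(w,z)\in\R_{\ge0}^n\times\R_{\ge0}^k$ such that
\begin{equation}\label{eq:cert}
\Delta_{ij}(w)+z_i+z_j\ge\Delta_{ij}\qquad\text{for all }i<j .
\end{equation}
Its features are those of $w$. The price of any pair $(w,z)$ is
\[
\price(w,z)=4\F_w(\Sin)+\sum_{i=1}^ks_iz_i .
\]
\end{definition}

\begin{lemma}\label{lem:suff}
If $(w,z)$ is a certificate of price at most $\beta\Fin$, then $w$ is $(1+\sqrt\beta)^2$-faithful.
\end{lemma}

\begin{proof}
Let $\F_w(\cS)\le\gamma\F_w(\Sin)$ with $\gamma\ge1$. By \eqref{eq:tri}, $\G_w(\cS)\le4\gamma\F_w(\Sin)$. Apply \eqref{eq:pairs} to $\bar{\mat A}$, and bound each nonzero squared distance by \eqref{eq:cert}. A point of a cluster $C$ belongs to $|C|-1$ pairs, so its slack is counted with coefficient less than one. Hence
\[
\G(\cS)\le\G_w(\cS)+\sum_is_iz_i\le\gamma\price(w,z)\le\gamma\beta\Fin .
\]
Using \eqref{eq:tri} with unit weights,
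\[
\F(\cS)\le(1+\sqrt{\gamma\beta})^2\Fin\le\gamma(1+\sqrt\beta)^2\Fin .\qedhere
\]
\end{proof}

The converse is the main step. If no cheap slack exists, duality gives a way of pairing points from different clusters that is much more expensive on the full data than on the selected features. We turn this pairing into a partition. A basic solution keeps the number of clusters at most $k$, and a random choice of the paired points prevents the residuals from hiding the discrepancy.

\begin{lemma}\label{lem:nec}
If $w$ is $\alpha$-faithful, then there is a certificate $(v,z)$ of price at most $12\alpha\Fin$ in which $v$ is a multiple of $w$.
\end{lemma}

\begin{proof}
\emph{Scaling.} There is a multiple $v$ of $w$ with
\begin{equation}\label{eq:scale}
\F_v(\Sin)\le\alpha\Fin,\qquad\text{and}\qquad \F(\cS)\le\alpha\Fin+\F_v(\cS)\ \text{ for all }\cS .
\end{equation}
If $\F_w(\Sin)>0$, scale so that the first relation is an equality, and apply Definition~\ref{def:faithful} with $\gamma=\max\{1,\F_w(\cS)/\F_w(\Sin)\}$. If $\F_w(\Sin)=0$, then every partition with $\F_w(\cS)=0$ has $\F(\cS)\le\alpha\Fin$, and a large enough multiple handles the finitely many others.

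\emph{Duality.} Put $g_{ij}=\Delta_{ij}-\Delta_{ij}(v)$, and let $H$ be the graph on $\{1,\dots,k\}$ whose edges are the pairs with $g_{ij}>0$. Let $Z$ be the minimum of $\sum_is_iz_i$ over all $z\ge0$ with $z_i+z_j\ge g_{ij}$ on $H$. In view of \eqref{eq:scale}, it suffices to prove that $Z\le8\alpha\Fin$. By linear programming duality,
\begin{equation}\label{eq:dual}
Z=\max\Big\{\sum_{ij\in H}g_{ij}x_{ij}\ :\ y_i+\sum_{j:\,ij\in H}x_{ij}=s_i\ \text{ for all } i,\quad x,y\ge0\Big\}.
\end{equation}
Each edge crosses a random bipartition of the vertices with probability $1/2$. So for some bipartition, the program \eqref{eq:dual} restricted to the crossing edges has value at least $Z/2$. The restricted constraint matrix is the incidence matrix of a bipartite graph together with an identity matrix. It is totally unimodular and has $k$ rows. An optimal basic solution $(x,y)$ is therefore integral and has at most $k$ positive entries.

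\emph{A partition.} Order each $S_i$ uniformly at random, and cut it into consecutive blocks: one of size $x_{ij}$ for each $j$ with $x_{ij}>0$, and one of size $y_i$. For each positive $x_{ij}$, form a cluster from the corresponding blocks of $S_i$ and $S_j$. For each positive $y_i$, let the corresponding block be a cluster. This gives a random partition $\cS$ with at most $k$ clusters. For any selection $a$, the value
\[
\G_a(\cS)=\frac12\sum_{ij}x_{ij}\Delta_{ij}(a)
\]
does not depend on the orderings. With $\mat W=\operatorname{diag}(\sqrt{a_f})$,
\[
\F_a(\cS)=\G_a(\cS)+2\big\langle(\mat I-\mat P_{\cS})\bar{\mat A}\mat W,\ \mat E\mat W\big\rangle+\|(\mat I-\mat P_{\cS})\mat E\mat W\|_{\rm F}^2 .
\]
On each block, all rows of $(\mat I-\mat P_{\cS})\bar{\mat A}$ equal one non-random vector, either $(\mu_i-\mu_j)/2$ or zero. The block is a uniformly random subset of $S_i$ of fixed size, so the sum of the rows of $\mat E$ over it has mean zero. Thus the inner product has mean zero. The last term lies between $0$ and $\F_a(\Sin)$, and so
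\[
\G_a(\cS)\le\mathbb E[\F_a(\cS)]\le\G_a(\cS)+\F_a(\Sin).
\]
Take expectations in \eqref{eq:scale}, using the lower bound for unit weights and the upper bound for $a=v$. We obtain $\G(\cS)\le2\alpha\Fin+\G_v(\cS)$. Therefore
\[
\frac Z4\le\frac12\sum_{ij}g_{ij}x_{ij}=\G(\cS)-\G_v(\cS)\le2\alpha\Fin .\qedhere
\]
\end{proof}

Since $(1+\sqrt{12\alpha})^2<20\alpha$, one linear program estimates the faithfulness of any given selection within a factor $20$: minimize the price over all certificates $(v,z)$ in which $v$ is a multiple of that selection. In the same way, one linear program finds a rescaling of any given set of features that is within a factor $20$ of the best.

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to find a cheap certificate with few features. Algorithm 1 does this by multiplicative weights, in the manner of~\cite{PST95,You95}. Each round buys one feature and some slack, within a fixed allowance. Only the pairs $i<j$ with $\Delta_{ij}>0$ take part. If there are none, then $(0,0)$ is a certificate and we are done.

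\begin{framed}
\noindent{\bf Algorithm 1:} {\sf SparseCertificate}\\
{\bf Input:} $\mat A$, $\Sin$, a budget $B\ge0$, integers $R,T\ge1$, and $0<\eta<1$.\\
{\bf Output:} a certificate with at most $T$ features, or failure.
\begin{enumerate}
\item Set $w=0$ and $z=0$. For every pair, set $p_{ij}=1$ and $h_{ij}=0$.
\item Repeat $T$ times:
\begin{enumerate}
\item For each feature $f$, maximize $\sum_{ij}p_{ij}u_{ij}$ over $t\ge0$, $\zeta\in\R^k_{\ge0}$ and $0\le u_{ij}\le1$, subject to
\[
\Delta_{ij}u_{ij}\le t\Delta^f_{ij}+\zeta_i+\zeta_j,\qquad \price(t\e_f,\zeta)\le B/R .
\]
\item Take the feature $f$ with the largest optimum, and an optimal vertex $(t,\zeta,u)$ of its program.
\item Add $(t\e_f,\zeta)$ to $(w,z)$. For every pair, add $u_{ij}$ to $h_{ij}$ and multiply $p_{ij}$ by $1-\eta u_{ij}$.
\end{enumerate}
\item Let $h=\min_{ij}h_{ij}$. Return $(w/h,z/h)$ if $h>0$, and fail otherwise.
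\end{enumerate}
\end{framed}

Any output is a certificate, because $\Delta_{ij}(w)+z_i+z_j\ge h_{ij}\Delta_{ij}$. Only the objectives of the linear programs change between rounds, so the vertices have uniformly bounded bit length. The running time is polynomial in $T$ and the input size.

\begin{lemma}\label{lem:greedy}
Suppose that some certificate has at most $r$ features, where $r\ge1$, and price at most $B$. Let $N=r+R-1$. If $\eta T/N>2\ln k$, then Algorithm 1 returns a certificate of price at most
\begin{equation}\label{eq:price}
B\cdot\frac TR\cdot\frac{\ln(1/(1-\eta))}{\eta T/N-2\ln k}.
\end{equation}
\end{lemma}

\begin{proof}
Write the given certificate as a sum of $r$ nonnegative pairs, each with at most one feature, by putting all the slack in the first. Divide each summand of price $b>0$ into $\lceil bR/B\rceil$ equal pieces, and leave the summands of price zero whole. There are fewer than $r+R$ pieces, hence at most $N$, and each has price at most $B/R$.

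A piece $(t\e_f,\zeta)$ is feasible in step 2(a) with
\[
u_{ij}=\min\{1,(t\Delta^f_{ij}+\zeta_i+\zeta_j)/\Delta_{ij}\}.
\]
For each pair, these numbers sum to at least $1$ over the pieces, by \eqref{eq:cert}. So in every round the chosen solution has $\sum p_{ij}u_{ij}\ge\frac1N\sum p_{ij}$, and $\sum p_{ij}$ is multiplied by at most $1-\eta/N$. Since $(1-\eta)^u\le1-\eta u$ for $0\le u\le1$, at the end
\[
(1-\eta)^{h_{ij}}\le p_{ij}\le k^2e^{-\eta T/N}.
\]
Thus $h\ge(\eta T/N-2\ln k)/\ln(1/(1-\eta))$. The output has price at most $TB/(Rh)$.
\end{proof}

Set $B=12\alpha\Fin$. By Lemma~\ref{lem:nec}, the certificate required in Lemma~\ref{lem:greedy} exists when $r=r^*(\alpha)$.

For part (a), take $\eta=10^{-3}$, $R=r/\eta$ and $T=\lceil2\eta^{-2}N\ln k\rceil=O(r\log k)$. Then $2\ln k\le\eta\cdot\eta T/N$ and $\ln(1/(1-\eta))\le\eta/(1-\eta)$. So \eqref{eq:price} is at most
\[
\frac{BN}{R(1-\eta)^2}\le\frac{1+\eta}{(1-\eta)^2}\,B\le12.04\,\alpha\Fin .
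\]
Lemma~\ref{lem:suff} gives the claim, because $(1+\sqrt{12.04\,\alpha})^2<20\alpha$.

For part (b), take $\delta=\epsilon/8$, $\eta=1-\delta$, $R=\lceil\delta r\rceil$ and $T=\lceil(2+\epsilon)r\ln k\rceil$. Then $N\le(1+\delta)r$ and
\[
\eta T/N\ge(1-\epsilon/4)(2+\epsilon)\ln k\ge(2+\epsilon/4)\ln k .
\]
Hence $\eta T/N-2\ln k\ge(\epsilon/9)\,\eta T/N$, and \eqref{eq:price} is at most
\[
B\cdot\frac{1+\delta}{\delta}\cdot\frac{9\ln(1/\delta)}{\epsilon\eta}=O\big(\epsilon^{-2}\log(2/\epsilon)\big)\,\alpha\Fin .
\]
Again Lemma~\ref{lem:suff} applies.

We do not know $r^*(\alpha)$, so in both parts we try $r=1,2,\dots$ and stop at the first output whose price meets the displayed bound. This happens for some $r\le r^*(\alpha)$, and $T$ is nondecreasing in $r$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

Our reductions build the data from small gadgets. One feature, the \emph{tag}, keeps different gadgets apart.

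\paragraph{Part (a).}
We adapt the usual reduction for the test cover problem~\cite{BDK05}. Given a set cover instance on $\{1,\dots,u\}$, use a tag feature, a noise feature, and one feature for each set $Q$. For each element $j$, create the two points
\[
j\,\etag\qquad\text{and}\qquad j\,\etag+\sum_{Q\ni j}\e_Q .
\]
Let $k=2u$, and add the point $\etag+2^{-k}\e_{\rm noise}$. The partition $\Sin$ joins this point to $\etag$ and leaves all the others alone, so $\Fin=4^{-k}/2$.

Let $t$ be the size of a smallest cover. On the tag and the features of that cover, the data have exactly $k$ distinct points, and $\Sin$ is the only partition of cost zero. So $r^*(1)\le t+1$.

Conversely, suppose that a selection contains no set covering $j$. Joining the two points of $j$, and leaving all others alone, has reduced cost zero and true cost at least $1/2>2^k\Fin$. So every $2^k$-faithful selection contains a cover.

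The supposed algorithm would thus find a cover of size at most $(1-\epsilon)(t+1)\ln(2u)$. This is at most $(1-\epsilon/2)\,t\ln u$ once $t$, and hence $u$, exceeds a constant. Covers of constant size can be found by exhaustive search. This contradicts Lemma~\ref{lem:sc} unless $\mathrm P=\mathrm{NP}$.

\paragraph{Part (b).}
We use two kinds of gadgets. \emph{Switches} let a partition lower its reduced cost when the selected labels are inconsistent. \emph{Pairs} let it spend the saving on merges that double its true cost.

Take an instance from Lemma~\ref{lem:lc} with $\ell=\lceil(\log n_0)^{1/\epsilon}\rceil$. Let $|U|=|V|=\nu$, let $d$ be the degree, and let $q=|\Sigma_U|$, a perfect square. Let $\delta>0$ be a sufficiently small constant, depending on $\epsilon$, with $1/\delta$ an integer. Set
\[
K=\lfloor\delta^32^{c\ell/2}\rfloor,\quad L=\frac{K\nu}{\delta},\quad \rho=\frac{2dq}{\delta},\quad J=\frac{2dqL}{\delta^2},\quad N=d\nu qJ,\quad M=\frac N{\delta^3}.
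\]
Note that $L\rho^2/2=dqJ$, so that $\nu L\rho^2/2=N$.

The features are a tag, a noise feature, a \emph{label feature} for each vertex and each of its labels, and a private feature for each pair gadget. The gadgets are as follows.
\begin{itemize}
\item For each edge $e=(u,v)$ and each $a\in\Sigma_U$ there are $J$ switches of type $(e,a)$, making $N$ switches in all. Each consists of one \emph{free point} $\e_{\rm noise}$, of $M$ \emph{left anchors} at $\xi\e_{u,a}+\delta\etag$, and of $M$ \emph{right anchors} at $\xi\e_{v,\pi_e(a)}-\delta\etag$.
\item For each $u\in U$ there are $L$ pairs. Each consists of the points $0$ and $\rho\,\e_{\rm private}+(\xi\rho/\sqrt q)\sum_a\e_{u,a}$.
\end{itemize}
The $g$-th gadget is translated by $gM\etag$. The rational number $\xi>0$ is chosen so that the squares of all entries in the label features sum to at most $1$. The construction has size $n_0^{O(\ell)}$.

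Let $k$ be twice the number of gadgets. The partition $\Sin$ separates the two points of each pair. In each switch, it has one cluster for the free point and the left anchors, and one for the right anchors. With $\kappa=M/(M+1)\ge1-\delta$,
\begin{equation}\label{eq:fin}
\Fin=\kappa(1+\delta^2+\xi^2)N\le(1+2\delta)N .
\end{equation}

\emph{Value $1$.} Fix a labeling that satisfies all edges. Let $w$ give weight $1$ to the tag and weight $q/\xi^2$ to the $2\nu$ features of this labeling. Call a switch of type $((u,v),a)$ \emph{active} if $a$ is the label of $u$. There are $N/q$ active switches, so
\[
\F_w(\Sin)=\kappa(1+\delta^2)N\le\Fin .
\]
We claim that $\F(\cS)\le(1+O(\delta))\F_w(\cS)$ for every partition $\cS$. The claim makes $w$ $(1+\epsilon)$-faithful, and hence gives $r^*(1+\epsilon)\le2\nu+1$.

The tag contributes the same amount $\F^{\rm tag}(\cS)$ to both objectives. The other features contribute to $\F(\cS)$ at most the sum of the squares of their entries, which is at most $N+2N+1\le4N$. This proves the claim when $\F^{\rm tag}(\cS)\ge N/\delta$.

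Assume now that $\F^{\rm tag}(\cS)<N/\delta=M\delta^2$. Then no cluster meets two gadgets, and no cluster contains both $M/2$ left anchors and $M/2$ right anchors. In particular, each switch uses at least two clusters. Let $j\le\nu L$ be the number of pairs that use only one cluster. As there are at most $k$ clusters, at most $j$ switches use more than two. Since $\nu L\le\delta N/q$, at least $(1-\delta)N/q$ active switches use exactly two.

In such a switch, the cluster without the free point has fewer than $M/2$ anchors of one kind. So the cluster of the free point has more than $M/2$ anchors. On the weighted label features, every anchor of an active switch is at squared distance $q$ from the free point, because the labeling satisfies the edge. By \eqref{eq:pairs}, these features contribute at least $(1-\delta)q$ to the cost of that cluster. Finally, each merged pair costs $\rho^2/2$ under $w$, and also $\rho^2/2$ on its private feature. Therefore
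\[
\F_w(\cS)\ge\F^{\rm tag}(\cS)+(1-\delta)^2N+\frac{j\rho^2}2,\qquad
\F(\cS)\le\F^{\rm tag}(\cS)+N+1+\frac{j\rho^2}2 ,
\]
and the claim follows.

\emph{Value at most $2^{-c\ell}$.} Let $w$ be any selection with at most $K\nu$ features. We show that it is not $(2-\epsilon)$-faithful. Give each vertex the list of its labels that have positive weight. Call $e=(u,v)$ \emph{consistent} if $\pi_e$ maps some label in the list of $u$ into the list of $v$.

At most $\delta^2\nu$ vertices have lists longer than $K/\delta^2$, and they meet at most a $\delta^2$ fraction of the edges. A labeling drawn at random from the lists satisfies each of the other consistent edges with probability at least $\delta^4/K^2$. The value is at most $\delta^6/K^2$, so in all at most a $2\delta^2$ fraction of the edges are consistent. By Markov's inequality, there is a set $U'\subseteq U$ of at least $(1-2\delta)\nu$ vertices, each meeting at most $\delta d$ consistent edges.

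We obtain $\cS$ from $\Sin$ by making two changes for each $u\in U'$. Put $W_u=\sum_aw_{u,a}$.
\begin{enumerate}
\item For each inconsistent edge $e$ at $u$, and each $a$ in the list of $u$, move the free point of every switch of type $(e,a)$ to the right anchors. The tag and noise costs do not change, and the label feature of these right anchors has weight zero. So $\F_w$ falls by at least $\kappa(1-\delta)\,dJ\xi^2W_u$.
\item Merge $(1-2\delta)L$ pairs of $u$ whose private features are not selected. There are enough of them, as $w$ has at most $\delta L$ features. This raises $\F_w$ by
\[
(1-2\delta)L\cdot\frac{\xi^2\rho^2W_u}{2q}=(1-2\delta)\,dJ\xi^2W_u .
\]
\end{enumerate}
Since $\kappa(1-\delta)\ge1-2\delta$, we have $\F_w(\cS)\le\F_w(\Sin)$. On the other hand, the noise and private features together with \eqref{eq:fin} give
\[
\F(\cS)\ge\kappa N+(1-2\delta)^2N>(2-\epsilon)\Fin .
\]

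\emph{Conclusion.} We have $\log k=O(\ell\log n_0)=O(\ell^{1+\epsilon})$, so $(\log k)^{1-\epsilon}=o(\ell)$. For large $n_0$ it follows that $2^{(\log k)^{1-\epsilon}}(2\nu+1)\le K\nu$. The supposed algorithm therefore returns at most $K\nu$ features exactly when the formula is satisfiable. This decides 3SAT in quasi-polynomial time. \qed

\subsection{Proof of Corollary~\ref{cor}}

In deterministic polynomial time one can compute a partition $\Sin$ with $\Fin\le C\Fopt$, for an absolute constant $C$~\cite{JV01}. By splitting clusters we may assume that it has exactly $k$ of them. Suppose that $v$ has $r$ features and preserves costs within $D$. If $\F_v(\cS)\le\gamma\F_v(\Sin)$, then
\[
\F(\cS)\le\F_v(\cS)+c\le\gamma\,(\F_v(\Sin)+c)\le\gamma D\Fin .
\]
So $r^*(D)\le r$, and Theorem~\ref{thm:main}(a) returns a $20D$-faithful selection $w$ with $O(r\log k)$ features. Since $\min_{\cS}\F_w(\cS)\le\F_w(\Sin)$, this selection is $20CD$-safe. \qed

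\subsection{Proof of Theorem~\ref{thm:unsup}}

Take an instance of Lemma~\ref{lem:mc}, and set
\[
L=15\lceil\nu^{1/\epsilon}\rceil,\qquad m=2\nu+2uL,\qquad k=m-(\nu-t),\qquad\Lambda=2^k\nu^2 .
\]
The data consist of $m/2$ pairs of points. The $g$-th pair is $\{g\Lambda\etag,\ g\Lambda\etag+\mat d_g\}$, where the differences $\mat d_g$ are as follows.
\begin{itemize}
\item Each set $Q$ has a feature and one \emph{set pair}, with difference $\nu\,\e_Q$.
\item Each element $j$ has $L$ \emph{element pairs}. Each of these has its own private feature and difference $\Lambda\,\e_{\rm private}+\sum_{Q\ni j}\e_Q$.
\end{itemize}
Call a partition \emph{good} if each of its clusters is a single point or a set pair, and \emph{bad} otherwise. A good partition merges at least $\nu-t$ set pairs, at cost $\nu^2/2$ each. A bad partition joins two points at distance at least $\Lambda$, so it costs at least $\Lambda^2/2$. Hence merging any $\nu-t$ set pairs is optimal, and we can supply such a partition with the input. Every bad partition costs more than $2^k\Fopt$.

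Suppose that $t$ sets cover all the elements. Select their features and the tag, which makes $t+1\le k^\epsilon$ features. The reduced data have exactly $k$ distinct points, since only the other $\nu-t$ set pairs collapse. The unique partition of reduced cost zero merges these pairs, and it is optimal for $\mat A$. So the selection is $1$-safe.

Now suppose that any $t$ sets miss at least $u/3$ elements, and let $w$ have at most $k/8$ features. Order the sets by decreasing weight, and let $\omega$ be the weight of the $(t+1)$-st. Any $\nu-t$ sets include one of weight at least $\omega$. So every good partition has reduced cost at least $\nu^2\omega/2$.

Consider the element pairs whose element lies in none of the first $t$ sets and whose private feature is not selected. Their number is at least
\[
\frac{uL}3-\frac k8\ge\frac{uL}{12}-\frac\nu4\ge\nu .
\]
The two points of such a pair are at reduced squared distance at most $\nu\omega$. Merging $\nu-t$ of these pairs gives a bad partition with $k$ clusters and reduced cost at most $\nu^2\omega/2$. No good partition is cheaper, so some minimizer of $\F_w$ is bad. \qed

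\section{Related work}

Provable feature selection for $k$-means began with the randomized algorithms of~\cite{BMD09,BZMD15}, which reach a factor $3+\epsilon$ with $O(k\log k/\epsilon^2)$ features. The supervised setting that we study, and the first deterministic bounds, are from~\cite{BM13}. Cohen et al.~\cite{CEMMP15} improved the factor to $1+\epsilon$, using $O(k/\epsilon^2)$ deterministically chosen features. Their accuracy is better than ours. We give up a constant factor in order to adapt the number of features to the data, and Theorem~\ref{thm:tight}(b) shows that in the supervised problem some such loss is unavoidable.

If arbitrary linear combinations of features are allowed, dimension logarithmic in $k$ suffices for every dataset~\cite{CEMMP15,MMR19}. Such maps read all the original features. Lemma~\ref{lem:suff} with $z=0$ is essentially the argument behind the $(9+\epsilon)$ bound for random projections in~\cite{CEMMP15}; our additions are the slack variables and the converse, Lemma~\ref{lem:nec}. Herold et al.~\cite{HNSVW25} sample coordinates according to their largest share in a distance between two centers. They obtain nearest neighbor data structures that read a number of coordinates nearly linear in the number of centers.

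The work closest to our question concerns combinatorial criteria. When $\Fin=0$, a selection is faithful exactly when it distinguishes all distinct centroids. This is the test cover problem, for which Berman, DasGupta and Kao~\cite{BDK05} identified $\ln k$ as the approximation threshold. Theorem~\ref{thm:tight}(a) only transfers this kind of hardness to our setting. Charikar et al.~\cite{CGKRS00} studied the approximability of choosing the fewest or the most coordinates on which the data have a prescribed property, including distinctness and variants of $k$-center. Bandyapadhyay et al.~\cite{BFGS21} studied the parameterized complexity of removing features so that categorical data become cheap to cluster. Label Cover was used to prove the hardness of finding sparse solutions of linear systems in~\cite{AK98}. To our knowledge, no earlier work approximates the minimum number of features needed to guarantee the $k$-means cost in the original space.

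\begin{thebibliography}{99}

\bibitem{AK98} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 209, 1998.

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem{BFGS21} S.~Bandyapadhyay, F.~V. Fomin, P.~A. Golovach, and K.~Simonov. Parameterized complexity of feature selection for categorical data clustering. arXiv:2105.03753, 2021.

\bibitem{BDK05} P.~Berman, B.~DasGupta, and M.-Y. Kao. Tight approximability results for test set problems in bioinformatics. \emph{J. Computer and System Sciences}, 71(2), 2005.

\bibitem{BM13} C.~Boutsidis and M.~Magdon-Ismail. Deterministic feature selection for $k$-means clustering. \emph{IEEE Trans. Information Theory}, 59(9), 2013. arXiv:1109.5664.

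\bibitem{BMD09} C.~Boutsidis, M.~W. Mahoney, and P.~Drineas. Unsupervised feature selection for the $k$-means clustering problem. In \emph{NIPS}, 2009.

\bibitem{BZMD15} C.~Boutsidis, A.~Zouzias, M.~W. Mahoney, and P.~Drineas. Randomized dimensionality reduction for $k$-means clustering. \emph{IEEE Trans. Information Theory}, 61(2), 2015.

\bibitem{CGKRS00} M.~Charikar, V.~Guruswami, R.~Kumar, S.~Rajagopalan, and A.~Sahai. Combinatorial feature selection problems. In \emph{FOCS}, 2000.

\bibitem{CEMMP15} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015. arXiv:1410.6801.

\bibitem{DS14} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014. arXiv:1305.1979.

\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

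\bibitem{HNSVW25} M.~G. Herold, D.~Nanongkai, J.~Spoerhase, N.~Varma, and Z.~Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

\bibitem{JV01} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.

\bibitem{MMR19} K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. In \emph{STOC}, 2019.

\bibitem{PST95} S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Mathematics of Operations Research}, 20(2), 1995.

\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Computing}, 27(3), 1998.

\bibitem{You95} N.~E. Young. Randomized rounding without solving the linear program. In \emph{SODA}, 1995.

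\end{thebibliography}

\end{document}
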